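\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Subexponential $(2/\pi-\epsilon)$-Approximation for
$\{-1,1\}$-Weighted Edge Biclique with Nonnegative Total Weight,
and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subexponential Approximation with Nonnegative Total Weight}
\institute{}

\maketitle

\begin{abstract}
In the {\it maximum weighted edge biclique} problem we look for the
heaviest biclique in an $n$-vertex complete bipartite graph with
signed edge weights. For weights $\pm1$ with nonnegative total, we
give a randomized $(2/\pi-\epsilon)$-approximation that runs in time
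$2^{O(\sqrt n\log n/\epsilon)}$. The same guarantee holds for the
Gale--Berlekamp game and the cut norm of every sign matrix. The
ratio $2/\pi$ exceeds the reciprocal of Grothendieck's constant,
which is the limit for polynomial time under the Unique Games
Conjecture. Under an average-case hypothesis on the spiked Wishart
model, both the ratio and the exponent $1/2$ are optimal: every
ratio in $[3/5,2/\pi)$ needs time $2^{n^{1/2-o(1)}}$, and every
ratio above $2/\pi$ needs time $2^{n^{1-o(1)}}$. For weights $\pm1$
with arbitrary total, we come within a constant factor, in time
$2^{O(\sqrt n\log n)}$, of every biclique whose weight is stable
under deleting a fixed fraction of the vertices. Our main tool is a
rounding of $d$ levels of the sum-of-squares hierarchy whose error
is $O(1/d)$, rather than the usual $O(1/\sqrt d)$, once the first
and second moments are scaled by $2/\pi$.
\end{abstract}

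\section{Introduction}

Let $G=(V_1,V_2,E)$ be a complete bipartite graph. A {\it biclique}
of $G$ is a product $U_1\times U_2$ with $U_1\subseteq V_1$ and
$U_2\subseteq V_2$. If the edges carry weights of both signs, a
heavy biclique is a submatrix on which the data are unusually large.
This is how significant biclusters are defined in gene expression
analysis \cite{TSS02}. Tan \cite{Tan08} formulated the problem as
follows.

\begin{definition}
{\bf $\mathcal S$-Maximum Weighted Edge Biclique ($\mathcal S$-MWEB)}

\noindent{\bf Instance:} Sets $V_1,V_2$ of sizes $n_1\le n_2$ (we
write $n=n_1+n_2$), and a weight $w_{ij}\in\mathcal S$ for each
$(i,j)\in V_1\times V_2$.

\noindent{\bf Question:} Find a biclique maximizing
$w(U_1,U_2)=\sum_{i\in U_1,j\in U_2}w_{ij}$.
\end{definition}

We denote the maximum by $\OPT$ and call $w(V_1,V_2)$ the {\it total
weight}. An {\it $\alpha$-approximation} returns a biclique of weight
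at least $\alpha\cdot\OPT$. Algorithms may be randomized, and must
succeed with probability at least $2/3$.

Tan showed that $\{-1,1\}$-MWEB is hard to approximate within a
polynomial factor unless $\mathsf{RP=NP}$. His proof starts from
weights $\{-1,0,1\}$ and removes the zeros by a random product with
polynomial blow-up. Deterministic $\mathsf{NP}$-hardness proofs for
the exact problem came later \cite{Dan15,GV18}. Because of the
blow-up, these results leave open how much time a good approximation
really takes.

Two kinds of algorithms are known. The first uses semidefinite
programming. If all row and column sums are zero, then $4\cdot\OPT$
is the $\ell_\infty\to\ell_1$ norm of the weight matrix, and every
ratio below $1/K_G$ is achievable in polynomial time
\cite{AN06,RS09}. Here $K_G$ is Grothendieck's constant, and
$0.56<1/K_G<0.597$. No larger ratio is possible under the Unique
Games Conjecture \cite{RS09}, and the random product carries this
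hardness over to weights $\pm1$. The second kind uses sampling, and
gives additive error $\epsilon n^2$ in time
$2^{O(1/\epsilon^2)}\mathrm{poly}(n)$ \cite{FK99,MS08}. However, the
optimum of a random sign matrix is only of order $n^{3/2}$. At that
scale $\epsilon\approx n^{-1/2}$, and the exponent is linear in $n$.

The exponent $1/\epsilon^2$ is known to be hard to improve. Allen,
O'Donnell and Zhou conjectured that conditioning on $d$ variables
reduces the average absolute covariance to $O(1/d)$, which would give
exponent $1/\epsilon$. Jain, Koehler and Risteski \cite{JKR19}
refuted this and showed that the rate $1/\sqrt d$ is tight. For free
games, Golowich \cite{Gol26} recently gave a conditional lower bound
with nearly quadratic dependence on $1/\epsilon$.

Our main technical contribution is that the rate $1/d$ can be reached
after all, at the price of a factor $2/\pi$ (Lemma \ref{lem:main}).
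We derive the following results from it and from a one-sided variant.

\begin{enumerate}
\item On instances with nonnegative total weight, $\{-1,1\}$-MWEB has
a $(2/\pi-\epsilon)$-approximation in time
$2^{O(\sqrt n\log n/\epsilon)}$ (Theorem \ref{thm:main}). Note that
$2/\pi>0.636$. To our knowledge, no ratio above $1/K_G$ was known in
time $2^{n^{1-\gamma}}$ for any constant $\gamma>0$, even with zero
row and column sums.

\item Call a biclique $\delta$-spread if deleting a $\delta$ fraction
of each side of the graph changes its weight by at most half. For
weights $\{-\lambda,1\}$ with $1/n_1\le\lambda\le n_1$ and arbitrary
total, we come within a factor $2^{-O(1/\delta)}$ of every
$\delta$-spread biclique in time $n^{O_\delta(\sqrt{\lambda n_1})}$
(Theorem \ref{thm:spread}). For $\lambda=1$ and $\delta=1/100$, no
constant factor is possible in polynomial time unless
$\mathsf{RP=NP}$ (Theorem \ref{thm:is}).

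\item Assume that detection in the spiked Wishart model below the
spectral threshold takes nearly exponential time (Hypothesis
\ref{hyp}, after \cite{BKW20}). Then in item 1 the best exponent of
$n$ is exactly $1/2$ for ratios in $[3/5,2/\pi)$, and exactly $1$ for
ratios above $2/\pi$. In item 2, with $\lambda=1$, a loss exponential
in $1/\delta$ is necessary for any exponent below $1$
(Theorem \ref{thm:lower}).
\end{enumerate}

The algorithms rely on no conjecture. They build on the conditioning
method of Barak, Raghavendra and Steurer \cite{BRS11}, and on the
idea of Raghavendra and N.~Tan \cite{RT12} of following conditioning
by a biased Gaussian threshold. The constant $2/\pi$ has the same
source as in Nesterov's theorem on positive semidefinite forms
\cite{Nes98}. What we add is a choice of rounding functions that
scales every mean and every covariance consistently, so that only
{\it squared} correlations remain in the error. Subexponential
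approximation algorithms for other problems appear in
\cite{ABS15,BKS17}.

Section 2 gives the algorithms and Sect. 3 the lower bounds. In
Sect. 4 we apply the rounding to matrix norms and to MAX-CUT.
Section 5 lists open problems.

\section{Approximating $\mathcal S$-MWEB in Subexponential Time}

We first recall the sum-of-squares relaxation \cite{Las01} and two
known lemmas. Let $(\xi_i)_{i\in V}$ be variables with $\xi_i^2=1$. A
{\it level-$d$ pseudo-expectation} is a linear functional $\pE$ on
polynomials of degree at most $2d+2$ with $\pE 1=1$ and $\pE q^2\ge0$
whenever $\deg q\le d+1$. One can optimize over these functionals in
time $|V|^{O(d)}$. On any $d+1$ variables, $\pE$ is the expectation of
a true distribution.

If an event $F$ fixes at most $d$ variables and $\pE\one_F>0$, put
$\pE_F q=\pE[\one_Fq]/\pE\one_F$. With respect to $\pE_F$, define
$$\mu_i=\pE_F\xi_i,\qquad \sigma_i=\sqrt{1-\mu_i^2},\qquad
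\pE_F\xi_i\xi_j=\mu_i\mu_j+\sigma_i\sigma_j\rho_{ij},$$
where $\rho_{ii}=1$, and $\rho_{ij}=0$ if $i\ne j$ and
$\sigma_i\sigma_j=0$. The matrix $(\rho_{ij})$ is positive
semidefinite.

Given a probability distribution $\omega$ on $V$, a {\it random
conditioning} $F$ is obtained as follows. Choose $\tau$ uniformly from
$\{0,\dots,d-1\}$, draw $\tau$ indices independently from $\omega$, and
fix those variables according to their joint distribution under $\pE$.

\begin{lemma}\label{lem:cond} {\bf(\cite{BRS11})}
A random conditioning satisfies
$\E_F\sum_{i,j}\omega_i\omega_j\,\sigma_i\sigma_j\rho_{ij}^2\le 1/d$.
\end{lemma}
\begin{proof}
Let $v_\tau\in[0,1]$ be the expectation of $\sum_i\omega_i\sigma_i^2$
after $\tau$ steps. Since $\xi_j$ takes two values, conditioning on it
lowers the variance of $\xi_i$ by $\sigma_i^2\rho_{ij}^2$ on average.
So $v_\tau-v_{\tau+1}$ is the expectation of
$\sum_{i,j}\omega_i\omega_j\sigma_i^2\rho_{ij}^2$ after $\tau$ steps.
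Average over $\tau$ and use $2\sigma_i\sigma_j\le\sigma_i^2+\sigma_j^2$.
\qed
\end{proof}

For $V=V_1\cup V_2$ we always spread mass $1/2$ uniformly over each
side. Then for symmetric nonnegative numbers $e_{ij}$,
\begin{equation}\label{eq:bip}
\sum_{i\in V_1,j\in V_2}e_{ij}\le 2n_1n_2\sum_{i\ne j}\omega_i\omega_je_{ij}.
\end{equation}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and
distribution function, and let $\bar\Phi=1-\Phi$.

\begin{lemma}\label{lem:hermite}
Let $g,g'$ be jointly Gaussian, each standard, with correlation
$\rho$. For bounded functions $f,h$,
$$\big|\E f(g)h(g')-\E f(g)\,\E h(g)-\rho\,\E[gf(g)]\,\E[gh(g)]\big|
\le\rho^2\sqrt{\Var f(g)\Var h(g)}.$$
\end{lemma}
\begin{proof}
In the orthonormal Hermite basis,
$\E f(g)h(g')=\sum_{k\ge0}\hat f_k\hat h_k\rho^k$. Apply
Cauchy--Schwarz to the terms with $k\ge2$. \qed
\end{proof}

We bound only the expected value of each output. All objective values
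are polynomially bounded, so the best of polynomially many runs is at
least the expectation minus $1/\mathrm{poly}(n)$ with high
probability. We suppress the negligible errors of finite precision.

\subsection{A Technical Lemma}

\begin{lemma}\label{lem:main}
Given a level-$d$ pseudo-expectation $\pE$ and a distribution $\omega$
on $V$, one can sample in time $|V|^{O(d)}$ a vector $z\in\{-1,1\}^V$
such that $\E z_i=\frac2\pi\pE\xi_i$ for all $i$, and the errors
$e_{ij}=\big|\E z_iz_j-\frac2\pi\pE\xi_i\xi_j\big|$ satisfy
$$\sum_{i\ne j}\omega_i\omega_j\,e_{ij}\le\frac6d.$$
Moreover, if $\pE\xi_i=\pm1$ then $e_{ij}=0$ for all $j\ne i$.
\end{lemma}
\begin{proof}
Write $c=\sqrt{2/\pi}$. For a standard Gaussian $g$ and a real $t$, let
$$m(t)=\E\sgn(g+t)=2\Phi(t)-1,\qquad \ell(t)=\E[g\sgn(g+t)]=2\varphi(t).$$
We claim that
\begin{equation}\label{eq:circle}
m(t)^2+\ell(t)^2\ge c^2\qquad\mbox{for all }t.
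\end{equation}
The left side is even and equals $c^2$ at $t=0$. For $t\ge0$ its
derivative is $8\varphi(t)\big(\int_0^t\varphi-t\varphi(t)\big)\ge0$,
which proves the claim.

Take a random conditioning $F$. For each $i$, choose $t_i$ with
$m(t_i)=c\mu_i$. By (\ref{eq:circle}) we have
$\ell(t_i)\ge c\sigma_i$, so $\theta_i=c\sigma_i/\ell(t_i)$ lies in
$[0,1]$. The function
$$f_i(g)=(1-\theta_i)\,c\mu_i+\theta_i\sgn(g+t_i)$$
therefore takes values in $[-1,1]$, and
$$\E f_i(g)=c\mu_i,\qquad \E[gf_i(g)]=c\sigma_i.$$
Since $|m(t_i)|<0.8$, we have $|t_i|<1.3$ and $\ell(t_i)>1/3$. Hence
$\Var f_i(g)\le\theta_i^2\le6\sigma_i^2$.

Draw a centered Gaussian vector $(g_i)$ with covariance $(\rho_{ij})$.
Then draw independent signs $z_i'$ with means $f_i(g_i)$. We have
$\E[z_i'\mid F]=c\mu_i$. For $i\ne j$, the two main terms of Lemma
\ref{lem:hermite} add up to
$c^2(\mu_i\mu_j+\sigma_i\sigma_j\rho_{ij})=c^2\,\pE_F\xi_i\xi_j$, so
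$$\big|\E[z_i'z_j'\mid F]-c^2\,\pE_F\xi_i\xi_j\big|
\le6\sigma_i\sigma_j\rho_{ij}^2.$$
The functionals $\pE_F$ average to $\pE$. Thus Lemma \ref{lem:cond}
gives the required bound on the second moments of $z'$. If
$\pE\xi_i=\pm1$, then $\sigma_i=0$ for every $F$ and the error
vanishes.

Finally, let $z=z'$ with probability $(1+c)/2$ and $z=-z'$ otherwise.
This preserves second moments and gives $\E z_i=c^2\,\pE\xi_i$. \qed
\end{proof}

\begin{corollary}\label{cor:add}
For arbitrary weights with $|w_{ij}|\le M$, one can sample in time
$n^{O(d)}$ a biclique of expected weight at least
$$\frac2\pi\,\OPT+\Big(1-\frac2\pi\Big)\frac{w(V_1,V_2)}4-\frac{3Mn_1n_2}{d}.$$
\end{corollary}
\begin{proof}
The biclique on the vertices with $\xi_i=1$ has weight
$\frac14\sum w_{ij}(1+\xi_i)(1+\xi_j)$. The constant term is
$w(V_1,V_2)/4$. Maximize the pseudo-expectation of this polynomial,
and apply Lemma \ref{lem:main} together with (\ref{eq:bip}). \qed
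\end{proof}

\subsection{Instances with Nonnegative Total Weight}

For the rest of Sect. 2, let $\mathcal S=\{-\lambda,1\}$ with
$1/n_1\le\lambda\le n_1$. Define shifted weights by
$$\beta=\tfrac12\sqrt{\lambda/n_1},\qquad w'_{ij}=w_{ij}+\beta.$$
The next lemma shows that the shift can be undone at a constant loss.
It is the step that uses the absence of zero weights.

\begin{lemma}\label{lem:shift}
Given any biclique $U_1\times U_2$, one can sample in polynomial time a
biclique whose expected weight under $w$ is at least
$w'(U_1,U_2)/4$.
\end{lemma}
\begin{proof}
Let $s=|U_1|$. Keep each vertex of $U_1$ independently with
probability $1/2$. For $j\in U_2$, let $Z_j$ be the weight from the
kept vertices to $j$, and keep $j$ if $Z_j>0$.

Fix $j$ and put $r=\sum_{i\in U_1}w_{ij}$. Then $2Z_j=r+X$, where $X$
is the sum of the $w_{ij}$, $i\in U_1$, with independent uniform signs.
By Jensen's inequality, the symmetry of $X$, and Khintchine's
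inequality \cite{Sza76},
$$2\,\E|Z_j|\ge\max\Big\{|r|,\ \Big(\frac12\sum_{i\in U_1}w_{ij}^2\Big)^{1/2}\Big\}.$$
Every weight satisfies $w_{ij}^2=\lambda+(1-\lambda)w_{ij}$. So either
$|r|\ge s\min\{1,\lambda\}/2\ge\beta s$, or
$\sum_{i\in U_1}w_{ij}^2\ge\lambda s/2\ge2\beta^2s^2$. In both cases
$\E|Z_j|\ge\beta s/2$. Therefore
$\E\max\{Z_j,0\}=(\E Z_j+\E|Z_j|)/2\ge(r+\beta s)/4$. Now sum over $j$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Lambda=\max\{\lambda,1/\lambda\}\le n_1$ and $\epsilon\in(0,1)$.
On instances with nonnegative total weight, $\{-\lambda,1\}$-MWEB has a
$(2/\pi-\epsilon)$-approximation that runs in time
$n^{O(\sqrt{\Lambda n_1}/\epsilon)}$. For weights $\pm1$ the time is
$2^{O(\sqrt n\log n/\epsilon)}$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:shift}, applied to $V_1\times V_2$, gives
$\OPT\ge n_1n_2\sqrt{\lambda/n_1}/8$. Use Corollary \ref{cor:add} with
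$M=\max\{1,\lambda\}=\sqrt{\lambda\Lambda}$ and
$d=\lceil30\sqrt{\Lambda n_1}/\epsilon\rceil$. The additive error is
at most $0.8\,\epsilon\cdot\OPT$. \qed
\end{proof}

Instances with total weight zero arise whenever the mean is subtracted
from a binary data matrix. Density $p$ gives $\lambda=p/(1-p)$ after
scaling.

\subsection{Instances with Arbitrary Total Weight}

When the total weight is very negative, Corollary \ref{cor:add} says
nothing. We then need a rounding that scales the constant term as
well, and this requires a condition on the biclique we compete with.

\begin{definition}{\bf ($\delta$-Spread Biclique)}
A biclique $U_1\times U_2$ of weight $W>0$ is {\it $\delta$-spread} if
deleting any at most $\lceil\delta n_1\rceil$ vertices of $U_1$ and
any at most $\lceil\delta n_2\rceil$ vertices of $U_2$ changes its
weight by at most $W/2$. Let $\OPT_\delta$ be the largest weight of
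such a biclique, or $0$ if there is none.
\end{definition}

The condition concerns only the weights inside the biclique. It
implies a bound for deletions of every size.

\begin{lemma}\label{lem:valid}
Let $U_1\times U_2$ be $\delta$-spread with weight $W$, and put
$W'=W+\beta\delta^2n_1n_2$. If $D_1\subseteq U_1$ and
$D_2\subseteq U_2$ have sizes $a\delta n_1$ and $b\delta n_2$, then
$$w'(U_1\setminus D_1,U_2\setminus D_2)\ge W'\big(\tfrac12-a-b-\tfrac32ab\big).$$
\end{lemma}
\begin{proof}
Let $\bar a=\max\{1,a\}$ and $\bar b=\max\{1,b\}$, and put
$$r_1=w(D_1,U_2)/\bar a,\qquad r_2=w(U_1,D_2)/\bar b,\qquad
r_{12}=w(D_1,D_2)/(\bar a\bar b).$$
The vector $\one_{D_1}/\bar a$ is a convex combination of indicators of
subsets of $U_1$ of size at most $\lceil\delta n_1\rceil$, and likewise
for $\one_{D_2}/\bar b$. By bilinearity, each of $|r_1|$, $|r_2|$ and
$|r_1+r_2-r_{12}|$ is at most $W/2$. Deleting $D_1$ and $D_2$ lowers
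$w$ by
\begin{align*}
\bar a\bar b(r_1+r_2-r_{12})-\bar a(\bar b-1)r_1-\bar b(\bar a-1)r_2
&\le\tfrac W2(3\bar a\bar b-\bar a-\bar b)\\
&\le\tfrac W2(1+2a+2b+3ab).
\end{align*}
So the remaining weight under $w$ is at least
$W(\frac12-a-b-\frac32ab)$. Also $|U_1|>\delta n_1$ and
$|U_2|>\delta n_2$, since deleting a whole side changes the weight by
$W$. Hence at least $\delta^2n_1n_2(1-a-b)$ edges remain, and each
gains $\beta$ under $w'$. \qed
\end{proof}

\begin{theorem}\label{thm:spread}
Fix $\delta\in(0,1)$. For every instance of $\{-\lambda,1\}$-MWEB with
$1/n_1\le\lambda\le n_1$, a biclique of weight at least
$2^{-O(1/\delta)}\OPT_\delta$ can be found in time
$n^{O_\delta(\sqrt{\lambda n_1})}$.
\end{theorem}
\begin{proof}
There are polynomially many possible values of $W=\OPT_\delta$. We try
them all, so assume that $W>0$ is known. Define $W'$ as in Lemma
\ref{lem:valid}, and set
$$t=\sqrt{20/\delta},\qquad p=\bar\Phi(t)=2^{-\Theta(1/\delta)},\qquad
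d=\big\lceil48\sqrt{\lambda n_1}/(p\delta)^2\big\rceil.$$
Since $p\le e^{-10/\delta}$, we have $d\ge1250/\delta^4$.

\paragraph{The relaxation.}
Let $x_i=(1+\xi_i)/2$. For $D\subseteq V_1\cup V_2$ define the
polynomials
$$a_D=\sum_{i\in D\cap V_1}\frac{x_i}{\delta n_1},\qquad
b_D=\sum_{j\in D\cap V_2}\frac{x_j}{\delta n_2},\qquad
w'_D=\sum_{i\in V_1\setminus D,\ j\in V_2\setminus D}w'_{ij}x_ix_j,$$
and $q_D=w'_D-W'(\frac12-a_D-b_D-\frac32a_Db_D)$. Let $\mathcal K$ be
the convex set of level-$d$ pseudo-expectations such that
\begin{equation}\label{eq:cut}
\pE[\one_Fq_D]\ge-2^{-d}W'/100
\end{equation}
for all $D$ and all events $F$ fixing at most $d$ variables. By Lemma
\ref{lem:valid}, the point mass at the heaviest $\delta$-spread
biclique makes every left side nonnegative. Mix it with a small
multiple of the uniform distribution, whose moment matrix is the
identity. The coefficients of $\one_Fq_D/W'$ have polynomially bounded
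absolute sum, so $\mathcal K$ contains a ball of radius $n^{-O(d)}$
around such a mixture.

We do not need all the constraints. Given $\pE$ and $F$ with
$\pE\one_F>0$, let $D(F)=\{i:\pE_Fx_i<\delta/20\}$. Run the ellipsoid
method, checking only positive semidefiniteness and the constraints
(\ref{eq:cut}) for the pairs $(F,D(F))$. Every failed check gives a
hyperplane separating the current point from $\mathcal K$. So in time
$n^{O(d)}$ we reach a pseudo-expectation that passes all the checks.

Take a random conditioning $F$ and let $D=D(F)$. Each choice of indices
has at most $2^d$ outcomes, so (\ref{eq:cut}) gives
$\E_F\pE_Fq_D\ge-W'/100$. By the choice of $D$, both $\pE_Fa_D$ and
$\pE_Fb_D$ are at most $1/20$. The covariance of $x_i$ and $x_j$ is
$\sigma_i\sigma_j\rho_{ij}/4$. Lemma \ref{lem:cond}, (\ref{eq:bip}) and
Cauchy--Schwarz therefore give
$$\E_F\pE_F[a_Db_D]\le\frac1{400}+\frac{\sqrt{2/d}}{4\delta^2}
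\le\frac1{400}+\frac1{100}.$$
Combining these bounds,
\begin{equation}\label{eq:third}
\E_F\pE_Fw'_D\ge W'/3.
\end{equation}

\paragraph{The rounding.}
Discard the vertices of $D$. Let $L=\varphi(t)/p$, so that $L\ge t$. For
$i\notin D$ put $p_i=\pE_Fx_i$ and
$$\theta_i=\frac{\sigma_i}{2Lp_i}\le\frac1{L\sqrt{p_i}}\le1.$$
Draw a centered Gaussian vector $(g_i)$ with covariance $(\rho_{ij})$,
and independent standard Gaussians $g_i'$. Among the vertices with
$\theta_ig_i+\sqrt{1-\theta_i^2}\,g_i'>t$, select each $i$
independently with probability $p_i$.

Let $\Gamma(r)$ be the probability that two standard Gaussians with
correlation $r$ both exceed $t$. Write
$\Gamma(r)=p^2+\varphi(t)^2r+R(r)$. Lemma \ref{lem:hermite} gives
$|R(r)|\le r^2$. The derivative of $\Gamma$ is the joint density at
$(t,t)$, namely $e^{-t^2/(1+r)}/(2\pi\sqrt{1-r^2})$. As $t\ge1$, for
$|r|<1$ we get
$$(\ln\Gamma')'(r)=\frac{t^2(1-r)+r(1+r)}{(1+r)^2(1-r)}>0.$$
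So $\Gamma$ is convex, and $R(r)\ge0$.

Distinct vertices $i,j\notin D$ are both selected with probability
$$p_ip_j\,\Gamma(\theta_i\theta_j\rho_{ij})=p^2\,\pE_Fx_ix_j+e_{ij},$$
where $e_{ij}=p_ip_jR(\theta_i\theta_j\rho_{ij})$ satisfies
$0\le e_{ij}\le p_ip_j\theta_i\theta_j\rho_{ij}^2\le\sigma_i\sigma_j\rho_{ij}^2$.
The errors are nonnegative and $w'_{ij}\ge-\lambda$. By
(\ref{eq:third}), Lemma \ref{lem:cond} and (\ref{eq:bip}), the expected
weight of the selected biclique under $w'$ is at least
$$\frac{p^2W'}3-\frac{2\lambda n_1n_2}d\ \ge\
\frac{p^2W'}3-\frac{p^2\beta\delta^2n_1n_2}{12}\ \ge\ \frac{p^2W'}4.$$
Lemma \ref{lem:shift} turns it into a biclique of expected weight at
least $p^2W/16$ under $w$. \qed
\end{proof}

For $n_1=n_2$ and $\lambda=n_1^{\theta}$, the running time is
$2^{O(n^{(1+\theta)/2}\log n)}$. It is polynomial at $\theta=-1$ and
subexponential for every $\theta<1$. These two endpoints bound the
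range of weights about which \cite{Tan08} asks.

\section{Lower Bounds}

All our lower bounds use the random product of \cite{Tan08}, with fewer
copies. Let $\lambda\le1$ and $B\in[-\lambda,\lambda]^{m\times m}$. The
{\it $N$-fold product} of $B$ has $N$ copies of each row and column, so
each side has $\eta=mN$ vertices. Every copy of entry $(i,j)$
independently receives a weight in $\{-\lambda,1\}$ with mean $B_{ij}$.
The {\it profile} of a biclique is the pair $u,v\in[0,1]^m$ recording
what fraction of the copies of each row and column it contains.

\begin{lemma}\label{lem:product}
Suppose $\lambda\ge1/\eta$. With probability $1-2^{-\Omega(\eta)}$,
every biclique has weight within $8\sqrt\lambda\,\eta^{3/2}$ of
$N^2u^{T}Bv$, where $(u,v)$ is its profile.
\end{lemma}
\begin{proof}
Each weight has variance at most $2\lambda$ and lies within $2$ of its
mean. By Bernstein's inequality, a fixed biclique fails with
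probability at most $2e^{-4\eta}$. There are $4^\eta$ bicliques. \qed
\end{proof}

\subsection{Spread Bicliques and Independent Sets}

\begin{theorem}\label{thm:is}
Fix $\theta\in[0,1)$ and $\alpha\in(0,1]$. Consider instances with
$\eta$ vertices on each side and $\lambda=1/\lceil\eta^\theta\rceil$.
Suppose that weight $\alpha\cdot\OPT_{1/100}$ can always be found in
time $T(\eta)$, where $T$ is increasing. Then, in any $m$-vertex graph
with an independent set of size at least $m/4$, one of size at least
$\alpha m/8$ can be found in time
$O\big(T(O(m^{2/(1-\theta)}))\big)+\mathrm{poly}(m)$. In particular,
$T$ is not a polynomial unless $\mathsf{RP=NP}$.
\end{theorem}
\begin{proof}
Let $C$ be the adjacency matrix and, as in \cite{Tan08}, take
$B=\lambda(I-C)$. Choose the least $N$ with
$\sqrt{\lambda\eta}\ge200m/\alpha$, and measure weights in units of
$\lambda N^2$. The error in Lemma \ref{lem:product} is then at most
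$\alpha m/25$.

The copies of the independent set form a biclique of weight at least
$0.21m$. For large $m$, deleting $\lceil\eta/100\rceil$ vertices from
each side changes this weight by at most $m/40+2m/25=0.105m$. So the
biclique is $\frac1{100}$-spread, and the algorithm returns a profile
with $u^T(I-C)v\ge0.17\,\alpha m$.

By bilinearity, round $u,v$ to indicator vectors without loss. Let $U$
be the intersection of the two sets. The value is at most $|U|-2e(U)$,
where $e(U)$ counts the edges inside $U$. Removing one endpoint of each
such edge leaves the required independent set.

For the last claim, the 2-to-2 theorem shows that for every
$\epsilon>0$ it is $\mathsf{NP}$-hard to distinguish independence
number at least $(1-1/\sqrt2-\epsilon)m$ from at most $\epsilon m$
\cite{KMS17,DKKMS18,KMS23}. \qed
\end{proof}

On these instances Theorem \ref{thm:spread} has exponent
$(1-\theta)/2$. Any smaller exponent would find such independent sets
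in time $2^{m^{1-\gamma}}$ for some $\gamma>0$. We know of no such
algorithm.

\subsection{The Threshold at $2/\pi$}

Fix $\kappa,\zeta\in(0,1)$ and a finitely supported distribution
$\mathcal X$ with mean $0$ and variance $1$. Let
$k=\lfloor\kappa m\rfloor$. We observe $m-k$ vectors in $\mathbb R^m$.
In the {\it null} case they are independent samples from $N(0,I)$. In
the {\it planted} case, a hidden vector $x$ is drawn so that the
entries of $\sqrt m\,x$ are independent with law $\mathcal X$, and the
vectors are independent samples from $N(0,I-(1-\zeta)xx^T)$. In the
exponentially unlikely event that this matrix is not positive
semidefinite, $I$ is used instead.

\begin{hypothesis}\label{hyp}
For all such $\kappa,\zeta,\mathcal X$ and all $\gamma>0$, no algorithm
running in time $2^{O(m^{1-\gamma})}$ distinguishes the two cases with
error probability $o(1)$.
\end{hypothesis}

This is the negatively spiked Wishart model below its spectral
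threshold. Bandeira, Kunisky and Wein \cite{BKW20} proposed it as a
source of hardness. As evidence, they proved that the low-degree
likelihood ratio has bounded norm up to degree $o(m/\log m)$. The
hypothesis is unproved, and we do not know how to derive it from a
worst-case assumption.

Following \cite{BKW20}, let $P$ be the projection onto the orthogonal
complement of the samples, and put $Q=P-(k/m)I$. For $s=2\bar\Phi(h)$
with $h\in[0,\infty]$, define
$$\psi(s)=\E\big[|g|\one_{|g|>h}\big]=2\varphi(h).$$
The function $\psi$ is continuous and increasing, with
$\psi(1)=\sqrt{2/\pi}$. Cauchy--Schwarz gives $\psi(s)\le\sqrt s$.
Jensen's inequality gives $e^{y\psi(s)/s}\le2e^{y^2/2}/s$ for $y\ge0$,
and hence $\psi(s)\le s\sqrt{2\ln(2/s)}$.

\begin{lemma}\label{lem:wishart}
Let $\kappa\le1/4$ and $\zeta=\kappa^4/18$. The following hold with
probability $1-o(1)$.

1. In the planted case, $\|(I-P)x\|\le\kappa\|x\|$.

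2. In the null case, $|Q_{ij}|\le(\log m)/\sqrt m$ for all $i,j$, and
$$\|Pu\|\le\big(\psi(\|u\|_1/m)+4\sqrt\kappa\big)\sqrt m
\qquad\mbox{for all }u\in[-1,1]^m.$$
\end{lemma}
\begin{proof}
We use standard Gaussian estimates \cite{DS01,Ver18}. In particular,
for $b\le a\le m$, the least singular value of an $a\times b$ standard
Gaussian matrix is at least $\sqrt a-\sqrt b-o(\sqrt m)$ with
probability $1-o(1)$.

1. Let $Y$ have the samples as columns, and let $\hat x=x/\|x\|$. The
components of the samples orthogonal to $x$ are standard Gaussian, so
the least singular value of $Y$ is at least $\kappa\sqrt m/3$. Their
components along $\hat x$ have variance $\zeta+o(1)$, so
$\|Y^T\hat x\|^2\le2\zeta m$. Thus
$\|(I-P)\hat x\|\le3\sqrt{2\zeta}/\kappa=\kappa$.

2. Now $P$ projects onto a uniformly random $k$-dimensional subspace.
For a fixed unit vector $y$, concentration on the sphere puts
$\|Py\|^2$ within $(\log m)/\sqrt m$ of $k/m$, except with probability
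$m^{-\omega(1)}$. Applying this to the standard basis vectors and to
their normalized pairwise sums and differences bounds the entries of
$Q$.

Realize the subspace as the range of an $m\times k$ standard Gaussian
matrix $Z$. Let $T_r$ be the set of vectors in $\{-1,0,1\}^m$ with $r$
nonzero entries. Choose $h$ with $2\bar\Phi(h)=r/m$. The
Sudakov--Fernique inequality gives, for a standard Gaussian vector $g$,
\begin{align*}
\E\max_{u\in T_r}\|Z^Tu\|
&\le\E\max_{u\in T_r}\langle u,g\rangle+\sqrt{rk}\\
&\le hr+m\,\E\max\{|g_1|-h,0\}+\sqrt{rk}
\ \le\ \big(\psi(r/m)+\sqrt\kappa\big)m.
\end{align*}
The maximum is a $\sqrt m$-Lipschitz function of $Z$. So it obeys this
bound up to $o(m)$ for all $r$ at once. Every $u\in[-1,1]^m$ lies in
the convex hull of $T_r$ for $r=\lceil\|u\|_1\rceil$. Finally,
$\|Pu\|\le\|Z^Tu\|/\big((1-\sqrt\kappa-o(1))\sqrt m\big)$, and the
claim follows from $\kappa\le1/4$ and $\psi<0.8$. \qed
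\end{proof}

\begin{theorem}\label{thm:lower}
Assume Hypothesis \ref{hyp}, and let $\gamma>0$. The following hold for
$\{-1,1\}$-MWEB.

(a) For $\alpha>2/\pi$, there is no $\alpha$-approximation in time
$2^{O(n^{1-\gamma})}$, even when all row and column sums are zero.

(b) There is no $\frac35$-approximation in time
$2^{O(n^{1/2-\gamma})}$, even when all row and column sums are zero.

(c) There is an absolute constant $c_0>0$ such that, for every
sufficiently small $\delta>0$, no algorithm finds weight
$2^{-c_0/\delta}\OPT_\delta$ on all instances in time
$2^{O(n^{1-\gamma})}$.
\end{theorem}
\begin{proof}
In each part we turn the supposed algorithm into a test. If an entry of
$Q$ exceeds $(\log m)/\sqrt m$ in absolute value, the test answers
``planted''. Otherwise it forms a matrix $H\in[-M,M]^{m\times m}$,
specified below, and the $N$-fold product $A$ of $H/M$ with $\lambda=1$
and $N=\lceil M^2m\log m\rceil$. Measure weights in units of $N^2/M$.
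By Lemma \ref{lem:product}, every biclique has weight
$u^THv\pm o(m)$, where $(u,v)$ is its profile. The test runs the
algorithm $m$ times and compares the best weight with a threshold. It
remains to exhibit a gap between the two cases.

For (a) and (b), let $\mathcal X$ be uniform on $\{-1,1\}$, and run the
algorithm on
$$\begin{pmatrix}A&-A\\-A&A\end{pmatrix}.$$
This matrix has zero row and column sums. Its optimum is
$\|A\|_{\infty\to1}$, the maximum of $\xi^TA\xi'$ over sign vectors
$\xi,\xi'$. Each such form is a signed sum of four biclique weights, so
in our units the optimum is $\|H\|_{\infty\to1}\pm o(m)$.

(a) Take $H=Q$ and $M=(\log m)/\sqrt m$, so $n=O(m\log^3m)$. In the
planted case, $\xi=\xi'=\sqrt m\,x$ gives value at least
$(1-2\kappa)m$. In the null case, Lemma \ref{lem:wishart} gives
$$\xi^TQ\xi'\le\|P\xi\|\,\|P\xi'\|+\kappa m\le\big(2/\pi+O(\sqrt\kappa)\big)m.$$
For small $\kappa$, an $\alpha$-approximation separates the cases in
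time $2^{O(m^{1-\gamma/2})}$.

(b) Take $H=P-I/5$ and $M=1$, so $n=O(m^2\log m)$. Subtracting a
multiple of the identity is the device of Davie and Reeds for bounding
$K_G$ from below \cite{Dav84,Ree91}. The planted value is at least
$(4/5-\kappa^2)m$.

In the null case, suppose $\xi$ and $\xi'$ agree in $sm$ coordinates,
and let $u=(\xi+\xi')/2$. Then $\xi^TP\xi'\le\|Pu\|^2$ and
$\langle\xi,\xi'\rangle=(2s-1)m$. With $s=2\bar\Phi(h)$, this gives
$$\xi^TH\xi'\le\big(f(h)+O(\sqrt\kappa)\big)m,\qquad
f(h)=4\varphi(h)^2+\tfrac15\big(1-4\bar\Phi(h)\big).$$
Here $f'(h)=4\varphi(h)(\frac15-2h\varphi(h))$ and $f(\infty)=1/5$.
Since $h\varphi(h)$ is unimodal, $f$ has a single local maximum, and it
lies in $(0.25,0.27)$. We have $f(0.25)<0.4771$, and $f'<0.011$ on that
interval. Hence $f<0.478<\frac35\cdot\frac45$ everywhere. For small
$\kappa$, a $\frac35$-approximation separates the cases in time
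$2^{O(m^{1-\gamma})}$.

(c) Let $\mu=100\delta\le10^{-3}$ and $\kappa\le\mu/1000$. Let
$\mathcal X$ be the standardized Bernoulli($\mu$) distribution. Then
$x$ is proportional to $\chi-\mu\one$, where $\chi\in\{0,1\}^m$ has
$(\mu+o(1))m$ ones. Take
$$H=Q-\frac{\one\one^T}{4\mu m},\qquad M=\frac{2\log m}{\sqrt m},$$
and run the algorithm on $A$ itself. Again $n=O(m\log^3m)$.

In the planted case, $\|(I-P)\chi\|\le(\kappa+\mu)\sqrt m\le2\mu\sqrt m$.
Consider the biclique with profile $(\chi,\chi)$. Delete at most
$\lceil\delta\eta\rceil$ vertices from each side, and let $(u,v)$ be
the new profile. Up to terms $o(m)$,
$$(\mu-2\delta)m\le\langle u,v\rangle\le\mu m,\qquad
\|(I-P)u\|^2\le(2\mu+\sqrt\delta)^2m\le(8\mu^2+2\delta)m,$$
and the second bound also holds for $v$. Now
$$u^THv=\Big(1-\frac km\Big)\langle u,v\rangle-\langle(I-P)u,(I-P)v\rangle
-\frac{\|u\|_1\|v\|_1}{4\mu m}.$$
Up to $o(m)$, this lies between $0.701\mu m$ and $1.029\mu m$. So the
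biclique is $\delta$-spread, and $\OPT_\delta\ge0.7\mu m$.

In the null case, let a profile have means $a$ and $b$, say $a\le b$.
Its value is at most
$$\big(\psi(a)\psi(b)-ab/(4\mu)+O(\sqrt\kappa)\big)m.$$
If $a\ge2e^{-1/(8\mu)}$, then
$\psi(a)\psi(b)\le2ab\ln(2/a)\le ab/(4\mu)$. Otherwise
$\psi(a)\psi(b)\le\sqrt a\le\sqrt2\,e^{-1/(16\mu)}$. For small
$\kappa$, every biclique thus has weight at most
$2e^{-1/(1600\delta)}m$. With $c_0=1/1600$ and $\delta$ small, this is
less than $2^{-c_0/\delta}\cdot0.7\mu m$. \qed
\end{proof}

Since $\OPT\ge\OPT_\delta$, part (c) also rules out, under Hypothesis
\ref{hyp}, every constant ratio for unrestricted $\{-1,1\}$-MWEB in
time $2^{O(n^{1-\gamma})}$. So the restrictions in Theorems
\ref{thm:main} and \ref{thm:spread} cannot simply be dropped.

\section{Two Applications}

\subsection{The Gale--Berlekamp Game and the Cut Norm}

In the Gale--Berlekamp game one flips rows and columns of a sign matrix
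$A$ so as to maximize the sum of its entries. The value is
$\|A\|_{\infty\to1}$. The cut norm $\|A\|_\square$ is the largest
absolute weight of a biclique. Both are $\mathsf{NP}$-hard to compute
for sign matrices \cite{RV08,GV18}. Karpinski and Schudy \cite{KS09}
gave an approximation scheme for minimizing the number of negative
entries in the game. It yields no constant ratio for the maximization
version when the value is $o(n^2)$.

\begin{theorem}\label{thm:gb}
Let $A\in\{-1,0,1\}^{n_1\times n_2}$ have at least $\Delta\ge1$ nonzero
entries in each column, and let $\epsilon\in(0,1)$. Then
$\|A\|_{\infty\to1}$ and $\|A\|_\square$ have
$(2/\pi-\epsilon)$-approximations in time
$n^{O(n_1/(\epsilon\sqrt\Delta))}$. For sign matrices the time is
$2^{O(\sqrt n\log n/\epsilon)}$. Under Hypothesis \ref{hyp}, parts (a)
and (b) of Theorem \ref{thm:lower} hold for both norms.
\end{theorem}
\begin{proof}
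Choose the row signs at random and the column signs greedily.
Khintchine's inequality gives
$4\|A\|_\square\ge\|A\|_{\infty\to1}\ge n_2\sqrt{\Delta/2}$.

For the first norm, apply Lemma \ref{lem:main} to a pseudo-expectation
maximizing $\sum A_{ij}\xi_i\xi_j$. By (\ref{eq:bip}), the additive
error is at most $12n_1n_2/d$.

For the cut norm, add two variables $\xi_0,\xi_{0'}$ of $\omega$-mass
zero, and consider
$\frac14\sum A_{ij}(\xi_0+\xi_i)(\xi_{0'}+\xi_j)$. Each of its values
is plus or minus the weight of a biclique. Its maximum is
$\|A\|_\square$, and is attained with $\xi_0=1$. Optimize with
$\xi_0=1$ and with each of the two values of $\xi_{0'}$ fixed, then
round all the variables. Pairs containing a fixed variable contribute
no error, so the error is at most $3n_1n_2/d$.

In both cases $d=\lceil20n_1/(\epsilon\sqrt\Delta)\rceil$ suffices. The
instances in Theorem \ref{thm:lower}(a,b) have cut norm $\OPT$ and
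$\ell_\infty\to\ell_1$ norm $4\cdot\OPT$, so the lower bounds carry
over. \qed
\end{proof}

This also limits any improvement of the random product. Suppose that a
polynomial time procedure turned $m\times m$ real matrices into sign
matrices of side $m^{2-\gamma}$, preserving the $\ell_\infty\to\ell_1$
norm up to a known scale and a factor $1\pm o(1)$. Applying it to
$P-I/5$ and then using Theorem \ref{thm:gb} would refute Hypothesis
\ref{hyp}. Under the hypothesis, an essentially quadratic blow-up is
therefore unavoidable.

\subsection{MAX-CUT Above the Random Cut}

The {\it surplus} of a cut is its size minus half the number of edges.
In polynomial time one can obtain an $\Omega(1/\log n)$ fraction of the
maximum surplus \cite{CW04}, and no constant fraction is possible under
the Unique Games Conjecture \cite{KO09}. For surplus $n^{1+\gamma}$,
the sampling schemes of \cite{FK99,MS08} have exponent of order
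$n^{2-2\gamma}$, which is sublinear only if $\gamma>1/2$. Lemma
\ref{lem:main} does not need the graph to be bipartite, and it covers
every $\gamma>0$.

\begin{theorem}
Let $\gamma,\epsilon\in(0,1)$. In an $n$-vertex simple graph whose
maximum surplus is at least $n^{1+\gamma}$, a cut with at least
$2/\pi-\epsilon$ times the maximum surplus can be found in time
$2^{O(n^{1-\gamma}\log n/\epsilon)}$.
\end{theorem}
\begin{proof}
The surplus equals $-\frac12\sum_{\{i,j\}\in E}\xi_i\xi_j$. Maximize
its pseudo-expectation and apply Lemma \ref{lem:main} with uniform
$\omega$. The additive error is at most $3n^2/(2d)$. Take
$d=\lceil2n^{1-\gamma}/\epsilon\rceil$. \qed
\end{proof}

\section{Concluding Remarks}

For weights $\pm1$ with nonnegative total, every ratio below $2/\pi$ is
achievable in time $2^{O(\sqrt n\log n)}$. Under Hypothesis \ref{hyp},
the best exponent of $n$ jumps from $1/2$ to $1$ at exactly this ratio.
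Three questions remain.

1. Can Theorem \ref{thm:lower} be proved from a worst-case assumption,
for example that 3SAT on $m$ variables needs time $2^{m^{1-o(1)}}$?

2. What is the best exponent for the Gale--Berlekamp game at ratios
between $1/K_G$ and $3/5$? In particular, does it have further jumps?

3. Theorem \ref{thm:gb} saves a power of $n$ in the exponent whenever
every column has $n^{\Omega(1)}$ nonzero entries. Can a ratio above
$1/K_G$ be reached in time $2^{n^{1-\gamma}}$ for all matrices?

\begin{thebibliography}{99}

\bibitem{AN06} Alon, N., Naor, A.: Approximating the cut-norm via
Grothendieck's inequality. SIAM J. Comput. 35 (2006)

\bibitem{ABS15} Arora, S., Barak, B., Steurer, D.: Subexponential
algorithms for unique games and related problems. J. ACM 62 (2015)

\bibitem{BKW20} Bandeira, A.S., Kunisky, D., Wein, A.S.: Computational
hardness of certifying bounds on constrained PCA problems. In: ITCS
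(2020)

\bibitem{BKS17} Barak, B., Kothari, P., Steurer, D.: Quantum
entanglement, sum of squares, and the log rank conjecture. In: STOC
(2017)

\bibitem{BRS11} Barak, B., Raghavendra, P., Steurer, D.: Rounding
semidefinite programming hierarchies via global correlation. In: FOCS
(2011)

\bibitem{CW04} Charikar, M., Wirth, A.: Maximizing quadratic programs:
extending Grothendieck's inequality. In: FOCS (2004)

\bibitem{Dan15} Dan, C., Hansen, K.A., Jiang, H., Wang, L., Zhou, Y.:
Low rank approximation of binary matrices: column subset selection and
generalizations. arXiv:1511.01699 (2015)

\bibitem{DS01} Davidson, K.R., Szarek, S.J.: Local operator theory,
random matrices and Banach spaces. In: Handbook of the Geometry of
Banach Spaces, vol. I (2001)

\bibitem{Dav84} Davie, A.M.: Lower bound for $K_G$. Unpublished note
(1984)

\bibitem{DKKMS18} Dinur, I., Khot, S., Kindler, G., Minzer, D., Safra,
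M.: Towards a proof of the 2-to-1 games conjecture? In: STOC (2018)

\bibitem{FK99} Frieze, A., Kannan, R.: Quick approximation to matrices
and applications. Combinatorica 19 (1999)

\bibitem{GV18} Gillis, N., Vavasis, S.A.: On the complexity of robust
PCA and $\ell_1$-norm low-rank matrix approximation. Math. Oper. Res.
43 (2018)

\bibitem{Gol26} Golowich, N.: The fine-grained complexity of
approximate Nash equilibrium and free games. arXiv:2609.07136 (2026)

\bibitem{JKR19} Jain, V., Koehler, F., Risteski, A.: Mean-field
approximation, convex hierarchies, and the optimality of correlation
rounding: a unified perspective. In: STOC (2019)

\bibitem{KS09} Karpinski, M., Schudy, W.: Linear time approximation
schemes for the Gale-Berlekamp game and related minimization problems.
In: STOC (2009)

\bibitem{KMS17} Khot, S., Minzer, D., Safra, M.: On independent sets,
2-to-2 games, and Grassmann graphs. In: STOC (2017)

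\bibitem{KMS23} Khot, S., Minzer, D., Safra, M.: Pseudorandom sets in
Grassmann graph have near-perfect expansion. Ann. of Math. 198 (2023)

\bibitem{KO09} Khot, S., O'Donnell, R.: SDP gaps and UGC-hardness for
Max-Cut-Gain. Theory of Computing 5 (2009)

\bibitem{Las01} Lasserre, J.B.: An explicit exact SDP relaxation for
nonlinear 0-1 programs. In: IPCO (2001)

\bibitem{MS08} Mathieu, C., Schudy, W.: Yet another algorithm for dense
max cut: go greedy. In: SODA (2008)

\bibitem{Nes98} Nesterov, Y.: Semidefinite relaxation and nonconvex
quadratic optimization. Optim. Methods Softw. 9 (1998)

\bibitem{RS09} Raghavendra, P., Steurer, D.: Towards computing the
Grothendieck constant. In: SODA (2009)

\bibitem{RT12} Raghavendra, P., Tan, N.: Approximating CSPs with global
cardinality constraints using SDP hierarchies. In: SODA (2012)

\bibitem{Ree91} Reeds, J.A.: A new lower bound on the real Grothendieck
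constant. Unpublished note (1991)

\bibitem{RV08} Roth, R.M., Viswanathan, K.: On the hardness of decoding
the Gale-Berlekamp code. IEEE Trans. Inform. Theory 54 (2008)

\bibitem{Sza76} Szarek, S.J.: On the best constants in the Khinchin
inequality. Studia Math. 58 (1976)

\bibitem{Tan08} Tan, J.: Inapproximability of maximum weighted edge
biclique and its applications. In: TAMC (2008). arXiv:0704.0468

\bibitem{TSS02} Tanay, A., Sharan, R., Shamir, R.: Discovering
statistically significant biclusters in gene expression data.
Bioinformatics 18, Suppl. 1 (2002)

\bibitem{Ver18} Vershynin, R.: High-Dimensional Probability. Cambridge
University Press (2018)

\end{thebibliography}

\end{document}
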